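# A continuous method for extreme and interior eigenvalue problems: sharp convergence rates for definite pencils from randomly perturbed starting points

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous method of Golub and Liao is extended to pencils $A-\lambda B$, with $A$ symmetric and $B$ symmetric positive definite, without using $B^{-1}$. Its solution converges to an eigenvector from every nonzero starting point. If $A$ and $B$ do not commute, the components of the starting point that vanish no longer identify the limit. We show that the smallest eigenvalue is nevertheless found quickly. Suppose any point of the unit ball is perturbed once by Gaussian noise of size $\sigma\le1$. Then, with probability at least $1-\delta$, the eigenvalue error at time $t$ is at most an explicit multiple of $t^{-1}\log(\sqrt n/(\sigma\delta))$, plus a term of order $t^{-1}\log^5t$. The latter term does not depend on $n$ and is polynomial in the condition number of $B$. No spectral gap is assumed, and the leading constant is optimal. For every pencil we also determine the exact exponential decay rate, in the intrinsic time of the flow, of the probability of remaining above a level between two eigenvalues. The results apply to interior eigenvalue problems with any nonsingular preconditioner.

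*AMS classification:* 65F15; 65K10; 37C10

*Keywords:* Continuous method; Definite pencil; Random starting point; Convergence rate

## 1. Introduction

Let $A,B\in R^{n\times n}$ be symmetric, with $B$ positive definite. There are vectors $u_1,\dots,u_n$ such that

$$Au_i=\lambda_iBu_i,\qquad u_i^TBu_j=\delta_{ij},\qquad \lambda_1\le\dots\le\lambda_n. \tag{1.1}$$

We assume $L=\lambda_n-\lambda_1>0$. Norms are Euclidean, $\|x\|_B^2=x^TBx$, and

$$\rho(x)=\frac{x^TAx}{x^TBx},\qquad \kappa=\|B\|\,\|B^{-1}\|,\qquad \Omega=\{x\in R^n:\|x\|\le1\}.$$

Let $\gamma_k(\mu)$ be the sum of the $k$ largest eigenvalues of $\mu B-A$. It is continuous and strictly increasing in $\mu$, and testing with $u_1$ gives

$$\mu-\lambda_1\le\|B^{-1}\|\,\gamma_1(\mu),\qquad \mu\ge\lambda_1. \tag{1.2}$$

The extreme eigenvalue problem asks for $\lambda_1$ and an associated eigenvector. The interior problem asks for an eigenvalue of a symmetric matrix in a given interval.

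For $B=I$, Golub and Liao [7] introduced a projection dynamical system on $\Omega$. Their main result [7, Theorem 3.5] states that the solution converges for every $x_0\in\Omega$. If $x_0\ne0$, the limit belongs to $\lambda_k$, where $k$ is the first index with $u_k^Tx_0\neq0$. No rate is given. Zhang and Liao [18] studied stability and a generalized model, including starting points outside $\Omega$. Gao, Golub and Liao [6] gave a convergent continuous method for pencils, allowing $B$ to be semidefinite. For $B=I$, the benchmark for a random start is the gap-free bound of Kuczyński and Woźniakowski [10], of order $(\log n)/j$ after $j$ power steps.

Much less is known about rates when $AB\ne BA$ and $B^{-1}$ is unavailable, which is also the setting of preconditioned eigensolvers. The estimate of Knyazev and Neymeyr [8] guarantees convergence to $\lambda_1$ once $\rho<\lambda_2$. Alimisis, Kressner, Shao and Vandereycken [2] replace this by an angle condition on the starting vector. Liu and Xia [12] prove almost sure convergence of a gradient method by saddle avoidance. Such arguments give no time bound, and for general objectives the escape from saddles can take exponential time [4]. The global results in [3,11] use fresh randomness at every step. Epperly, Park and Nakatsukasa [5] list the global convergence of preconditioned eigensolvers from a generic start as an open problem.

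In this paper we extend the optimization problem of [7] to pencils (Section 2) and analyze the resulting dynamical system (Section 3). For $B=I$ it is exactly the system of [7], and Theorem 3.2 contains their convergence theorem. The direction of the solution obeys $\dot y=-(A-\rho(y)B)y$ in an intrinsic time $s$. Our two main results hold for every pencil (1.1), when an arbitrary point of $\Omega$ receives one Gaussian perturbation of size $\sigma\le1$.

- For $0<\eta\le1$, with probability at least $1-\delta$, and for all $s>0$,
$$s\,\gamma_1(\rho(y(s)))\le(1+\eta)\log\frac{\sqrt n}{\sigma\delta}+C\eta^{-2}\kappa^2\log^5(3+L\|B\|s),$$
where $C$ is an absolute constant (Theorem 3.8). By (1.2), this is a gap-free bound on the eigenvalue error.
- If $\lambda_k<\mu<\lambda_{k+1}$, then $\Pr\{\rho(y(s))>\mu\}=\exp(-\gamma_k(\lambda_{k+1})s+o(s))$ as $s\to\infty$ (Theorem 3.9).

The factor $1+\eta$ cannot be replaced by a number below one, even for diagonal pencils (Section 4). Thus noncommutativity costs nothing in the leading term.

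The proofs rest on a monotonicity property of the adjoint equation (Lemma 3.3), which forces the flow to expand along every slow trajectory. We then show that strong expansion is improbable. For this we adapt Yomdin's reparametrization method [16,17], and we use the logarithmic convexity idea of Agmon and Nirenberg [1] to make its estimates independent of $n$.

## 2. Equivalent optimization problems

### 2.1. Extreme eigenvalue problem

Fix $c>\lambda_n$ and consider

$$\min_{x\in\Omega}\ f(x),\qquad f(x)=(\rho(x)-c)\,x^Tx,\quad f(0)=0. \tag{2.1}$$

For $B=I$ this is problem (2.5) of [7].

**Lemma 2.1.** *The gradient of $f$ is Lipschitz continuous on $R^n$. Every local minimizer of (2.1) is global, and the minimizers are the unit eigenvectors belonging to $\lambda_1$.*

**Proof.** The function $f$ is homogeneous of degree two and smooth away from the origin. Hence it is $C^1$, with bounded Hessian on $R^n\setminus\{0\}$. Since $f<0$ there, a local minimizer has norm one and is a local minimizer of $\rho$. In the basis $u_1,\dots,u_n$, $\rho$ is the Rayleigh quotient of $\operatorname{diag}(\lambda_i)$, whose local minimizers are the eigenvectors for $\lambda_1$. □

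### 2.2. Interior eigenvalue problem

Let $M$ be symmetric and not a multiple of $I$. Let $a<b$, where $a$ is not an eigenvalue of $M$, and let $Q$ be any nonsingular matrix, regarded as a preconditioner. Following the harmonic Rayleigh quotient approach [14], put

$$A=-Q^T(M-aI)Q,\qquad B=Q^T(M-aI)^2Q. \tag{2.2}$$

Here $\kappa$ is the square of the condition number of $(M-aI)Q$.

**Lemma 2.2.** *The pair $(\lambda,x)$ is an eigenpair of (2.2) if and only if $\lambda\neq0$ and $(a-1/\lambda,Qx)$ is an eigenpair of $M$. The interval $(a,b]$ contains an eigenvalue of $M$ if and only if $\lambda_1\le-1/(b-a)$. In that case $a-1/\lambda_1$ is the smallest such eigenvalue.*

**Proof.** Cancelling $Q^T(M-aI)$ turns $Ax=\lambda Bx$ into $-Qx=\lambda(M-aI)Qx$. The function $\mu\mapsto-1/(\mu-a)$ is positive for $\mu<a$, and negative and increasing for $\mu>a$. □

## 3. Continuous methods

### 3.1. A continuous method for the extreme eigenvalue problem

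Let $P_\Omega(z)=z/\max\{1,\|z\|\}$ be the projection onto $\Omega$.

*Merit function:*

$$f(x)=(\rho(x)-c)\,x^Tx. \tag{3.1}$$

*Dynamical system:*

$$\frac{dx}{dt}=-\big[x-P_\Omega(x-\nabla f(x))\big],\qquad x(0)=x_0. \tag{3.2}$$

Evaluating the right-hand side takes one product with $A$ and one with $B$. We write

$$H(y)=A-\rho(y)B,\qquad \omega=1+2(c-\lambda_1)+\sqrt\kappa\,L.$$

#### 3.1.1. Arbitrary starting points

**Lemma 3.1.** *For every $x_0\ne0$, (3.2) has a unique solution on $[0,\infty)$, and this solution never vanishes. Moreover $x(t)/\|x(t)\|=y(s(t))$, where*

$$\dot y=\frac{dy}{ds}=-H(y)y,\qquad y(0)=\frac{x_0}{\|x_0\|}, \tag{3.3}$$

*and $s(t)\ge 2t/(\omega\|B\|\max\{1,\|x_0\|\})$.*

**Proof.** The right-hand side of (3.2) is Lipschitz and vanishes at $0$, which proves the first assertion. Write $x=ry$ with $\|y\|=1$, and put

$$\beta=y^TBy,\quad p=1+2(c-\rho(y)),\quad \tilde p=\big(p^2+4\|Hy\|^2/\beta^2\big)^{1/2},\quad \nu=\max\{1,r\tilde p\}.$$

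We have $\nabla\rho(y)=2Hy/\beta$ and $y^THy=0$. Hence $x-\nabla f(x)=r(py-2Hy/\beta)$ has norm $r\tilde p$, and (3.2) splits into

$$\frac{dr}{dt}=\min\Big\{(p-1)r,\ \frac p{\tilde p}-r\Big\},\qquad \frac{dy}{dt}=-\frac{2}{\beta\nu}Hy. \tag{3.4}$$

This gives (3.3) with $ds/dt=2/(\beta\nu)$, and also $r\le\max\{1,\|x_0\|\}$. If $y=\sum\alpha_iu_i$, then

$$\|Hy\|^2\le\|B\|\sum_i(\lambda_i-\rho)^2\alpha_i^2\le\|B\|\beta L^2/4.$$

Thus $\tilde p\le\omega$, and the bound on $s(t)$ follows. □

**Theorem 3.2.** *For every $x_0\neq0$, $x(t)$ converges to a unit eigenvector of the pencil. Suppose in addition that $AB=BA$. Choose the $u_i$ to be eigenvectors of $B$, and let $k=\min\{i:u_i^TBx_0\ne0\}$. Then*

$$0\le\rho(y(s))-\lambda_k\le\frac{\|B^{-1}\|}{s}\log\frac1{|\cos\angle(x_0,u_k)|}.$$

**Proof.** Up to a change of time, (3.3) is the gradient flow of the analytic function $\rho$, and it stays on the unit sphere. By Łojasiewicz's theorem [13], a gradient trajectory of an analytic function that stays in a compact set converges to a critical point. So $y$ converges to an eigenvector, and $p/\tilde p\to1$. Since $p-1\ge2(c-\lambda_n)>0$, (3.4) gives $r\to1$.

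In the commuting case let $v_i=u_i/\|u_i\|$ and $Bv_i=b_iv_i$. Then

$$v_i^Ty(s)=v_i^Ty(0)\exp\Big(b_i\int_0^s(\rho-\lambda_i)\Big).$$

The components with $i<k$ remain zero, so $\rho\ge\lambda_k$. The upper bound follows because $|v_k^Ty|\le1$ and $\rho$ is nonincreasing. □

For $B=I$ this recovers [7, Theorem 3.5]. Without commutativity the rule for $k$ is false (Example 1), and a different argument is needed.

#### 3.1.2. Expansion along slow trajectories

Replace $A$, $B$ and $s$ by $(A-\lambda_1B)/(L\|B\|)$, $B/\|B\|$ and $L\|B\|s$. This preserves (3.3), $\kappa$ and $s\gamma_k(\rho(y(s)))$. In Lemmas 3.3–3.7, and in the proofs of Theorems 3.8 and 3.9, we therefore assume

$$\kappa^{-1}I\preceq B\preceq I,\qquad 0\preceq A\preceq B,\qquad\lambda_1=0.$$

Then $H\succeq-\rho I$ and $0\le\rho/\kappa\le\gamma_1(\rho)\le\rho\le1$. The letter $C$ denotes absolute constants.

Let $\Psi_s$ be the flow of $V(y)=-H(y)y$ on $R^n\setminus\{0\}$. We write $V'$ and $\Psi_s'$ for Jacobian matrices. Along a trajectory on the unit sphere, put $\theta(s)=\rho(y(s))$ and $g=\|Hy\|/\sqrt\beta$. Then

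$$\dot\theta=-2g^2,\qquad \dot H=2g^2B,\qquad V'(y)=-H+\frac2\beta By(Hy)^T. \tag{3.5}$$

Since $\|By\|\le\sqrt\beta$, the rank-one term has norm at most $2g$.

Let $J_k(T,y_0)$ be the product of the $k$ largest singular values of $\Psi_T'(y_0)$. The map $\Psi_T$ preserves norms and is homogeneous of degree one. So $\Psi_T'(y_0)$ maps $y_0$ to $y(T)$ and $y_0^\perp$ to $y(T)^\perp$. Its singular values are thus $1$ and those of its restriction to $y_0^\perp$.

**Lemma 3.3.** *For every unit vector $y_0$, $T>0$ and $1\le k\le n$,*

$$T\gamma_k(\theta(T))-2\int_0^Tg\ \le\ \log J_k(T,y_0)\ \le\ T\gamma_k(\theta(0))+2\int_0^Tg.$$

**Proof.** Let $W(s)\in R^{n\times k}$ solve the adjoint equation $\dot W=-V'(y)^TW$. Take the columns of $W(T)$ to be orthonormal eigenvectors of $H(y(T))$ for its $k$ smallest eigenvalues. Then $W(0)=\Psi_T'(y_0)^TW(T)$. Let $\Pi(s)$ be the orthogonal projector onto the range of $W(s)$, and put $\chi=\operatorname{tr}(\Pi H)$.

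We claim that $\chi$ is nondecreasing. At a given time, take an orthonormal basis $w_1,\dots,w_k$ of that range, and put $e_i=(I-\Pi)Hw_i$ and $b_i=w_i^TBy/\beta$. The derivative $\dot\Pi$ equals $-(I-\Pi)V'(y)^T\Pi$ plus its transpose. So (3.5) gives

$$\dot\chi=2\sum_i\Big(g^2w_i^TBw_i+\|e_i\|^2-2b_ie_i^THy\Big).$$

By the Cauchy–Schwarz inequality, $w_i^TBw_i\ge b_i^2\beta$. Therefore

$$\dot\chi\ge2\sum_i\|e_i-b_iHy\|^2\ge0.$$

Consequently $\chi(s)\le\chi(T)=-\gamma_k(\theta(T))$ for $s\le T$, and

$$\frac d{ds}\,\tfrac12\log\det(W^TW)=-\operatorname{tr}(\Pi V'(y))\le-\gamma_k(\theta(T))+2g.$$

Integrating, and using $\det(W(0)^TW(0))^{1/2}\le J_k$, gives the lower bound.

For the upper bound, transport any $k$-frame by the linearized flow, and let $\Pi$ project onto its span. The logarithmic derivative of its volume is $\operatorname{tr}(\Pi V'(y))\le\gamma_k(\theta(s))+2g\le\gamma_k(\theta(0))+2g$. □

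#### 3.1.3. The probability of strong expansion

In the next three lemmas, $\ell\ge1$ is an integer and $\varepsilon=e^{-20\ell}$. We extend $\rho$ and $V$ to complex vectors as rational functions.

**Lemma 3.4.** *Let $\kappa\le e^\ell$ and $0<\tau\le e^\ell$. Let $y_0$ be a real unit vector with $\tau\rho(y_0)\le3\ell$. For $0\le s\le\tau$, the map $\Psi_s$ extends holomorphically to the complex ball of radius $e^{-18\ell}$ about $y_0$. On that ball,*

$$\|\Psi_s(z)-\Psi_s(y_0)\|\le e^{7\ell}\|z-y_0\|.$$

**Proof.** Let $y$ be a real unit vector, and let $d$ be complex with $\|d\|\le1/(8\kappa)$. Then $|(y+d)^TB(y+d)|\ge1/(2\kappa)$, and so $\|V(y+d)\|\le5\kappa$. Cauchy's estimates on complex lines give

$$\|V(y+d)-V(y)-V'(y)d\|\le640\kappa^3\|d\|^2,\qquad \|d\|\le1/(16\kappa).$$

Now let $d(s)=\Psi_s(z)-\Psi_s(y_0)$. As long as $0<\|d\|\le e^{-11\ell}$, we have $640\kappa^3\|d\|\le1/\tau$, and (3.5) yields

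$$\frac d{ds}\log\|d\|\le\theta+2g+1/\tau.$$

The integral of the right side over $[0,\tau]$ is at most $3\ell+\sqrt{6\ell}+1\le7\ell$. So the bound $\|d\|<e^{-11\ell}$ persists up to time $\tau$. Solutions of a holomorphic equation depend holomorphically on their initial values, which completes the proof. □

For real trajectories the factor $e^{7\ell}$ can be greatly reduced, unless one of them is about to lose a substantial part of its Rayleigh quotient.

**Lemma 3.5.** *Under the assumptions of Lemma 3.4, let $z_0$ be a real unit vector with $\|z_0-y_0\|\le\varepsilon$, and let $m\ge0$ be an integer. Suppose that $\rho$ decreases by at most $m/\tau$ on $[0,(\ell+1)\tau]$ along each of $y(s)=\Psi_s(y_0)$ and $z(s)=\Psi_s(z_0)$. Then*

$$\|z(\tau)-y(\tau)\|\le e^{150(m+1)}\varepsilon.$$

**Proof.** Assume $z_0\ne y_0$, and use subscripts to distinguish the two trajectories. Put

$$d=z-y,\quad Y=\frac{\|d\|}{\|y\|_B},\quad G=g_y+g_z,\quad q=-\frac{d^TH_zd}{\|d\|^2},\quad \Delta=\frac m\tau.$$

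By (3.5), $\int_0^{(\ell+1)\tau}G^2\le2\Delta$. By Lemma 3.4, $Y\le1/4$ on $[0,\tau]$.

We first derive some inequalities that hold whenever $Y\le1/2$. In that case $y^TBz\ge\frac12\|y\|_B^2$ and $\|z\|_B\le\frac32\|y\|_B$. In particular,

$$\|\dot d\|\le\|H_yy\|+\|H_zz\|\le\tfrac32G\|y\|_B.$$

We have $\dot d=-H_zd+F$, where $F=(\theta_z-\theta_y)By$. Since $y^TH_yy=z^TH_zz=0$,

$$(\theta_z-\theta_y)\,y^TBz=d^T(H_yy+H_zz).$$

Hence $\|F\|\le3G\|d\|$. It follows that

$$\Big|\frac d{ds}\log\|d\|-q\Big|\le3G,\qquad \dot Y\le\tfrac32G+Yg_y\le2G,\qquad q\le\frac{3G}{2Y}+3G\le\frac{3G}Y. \tag{3.6}$$

The vector $v=(H_z+qI)d$ is orthogonal to $d$, so

$$\dot q=\frac{-2g_z^2\,d^TBd+2\|v\|^2-2v^TF}{\|d\|^2}\ge-2G^2-\frac{\|F\|^2}{2\|d\|^2}\ge-7G^2. \tag{3.7}$$

Next we show that

$$\tau q(s_1)\le20+142m\quad\text{whenever } s_1\in[0,\tau]\text{ and }\|d(s_1)\|\ge\varepsilon. \tag{3.8}$$

Put $q_0=q(s_1)-14\Delta$. We may assume $q_0>0$. By (3.7), $q\ge q_0$ on $[s_1,s_1+\ell\tau]$ until $Y$ first reaches $1/2$. There are two cases.

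If $Y$ reaches $1/2$ in this interval, then up to that time (3.6) gives $G^2\ge(q_0Y/3)(\dot Y/2)$. Integration yields $2\Delta\ge\frac{q_0}{12}(\frac14-\frac1{16})$, that is, $q_0\le128\Delta$.

Otherwise $\|d(s_1+\ell\tau)\|\le1$, and the first inequality in (3.6) gives $20\ell\ge q_0\ell\tau-3\sqrt{2m\ell}$. Thus $\tau q_0\le20+5m$. In both cases (3.8) holds.

Finally, if $\|d(\tau)\|>\varepsilon$, integrate the first inequality in (3.6) from the last time in $[0,\tau]$ at which $\|d\|=\varepsilon$. By (3.8),

$$\log(\|d(\tau)\|/\varepsilon)\le20+142m+3\sqrt{2m}\le150(m+1).\qquad\square$$

The next lemma is a version of Yomdin's covering step for curves, with constants independent of $n$.

**Lemma 3.6.** *Let $\phi:\{|\zeta|<2\}\to\mathbb C^n$ be holomorphic and real on the real axis, with $\|\phi\|\le e^{7\ell}$. Suppose that $\|\phi\|\le R$ on a set $S\subset[-1,1]$, where $R\ge1$. Then $S$ is covered by at most $C\ell^3R$ intervals $[\zeta_0-r,\zeta_0+r]$ with the following properties: $\zeta_0\in S$, the disc $|\zeta-\zeta_0|<2r$ lies in the domain of $\phi$, and $\|\phi(\zeta)-\phi(\zeta_0)\|\le1$ on that disc.*

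**Proof.** Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $N=30\ell$. For $|\zeta|\le3/2$,

$$\|\phi-P\|\le3e^{7\ell}(3/4)^N\le1.$$

On the real axis, $\|P\|^2$ is a scalar polynomial of degree at most $2N$. So $\{\zeta\in[-1,1]:\|P(\zeta)\|\le3R\}$ has at most $2N+1$ components. Since $\|P\|\le2R$ on $S$, a component $I$ that meets $S$ has half-length $r_I>0$.

Apply Markov's polynomial inequality repeatedly to $v^TP$, for real unit vectors $v$. This gives $\|P^{(j)}\|\le3R(N^2/r_I)^j$ on $I$. Therefore $\|\phi\|\le3eR+1\le10R$ on the disc of radius $r_I/N^2$ about any point of $I$. By the Schwarz lemma, $r=r_I/(40RN^2)$ has the required properties for every $\zeta_0\in S\cap I$. A maximal $r$-separated subset of $S\cap I$ has at most $80RN^2+1$ points, and we take these as centers. □

From now on the starting point is

$$x_0=P_\Omega(X),\qquad X=\bar x+\sigma\xi,\qquad \xi\sim\mathcal N(0,n^{-1}I), \tag{3.9}$$

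where $\bar x\in\Omega$ and $0<\sigma\le1$ are arbitrary. Thus $y_0=X/\|X\|$. For $\bar x=0$ this direction is uniformly distributed.

**Lemma 3.7.** *Let $\Lambda\ge1$, $D\ge\max\{2,\kappa,\Lambda^2\}$, $T>0$ and $D+T\le e^\Lambda$. Let $\mathcal G$ be the set of unit vectors whose trajectories satisfy $\theta(s)\le2D/s$ for $0<s\le T$.*

(i) *For every starting point in $\mathcal G$, $\int_0^Tg\le2\Lambda\sqrt D$.*

(ii) *For $0<\Gamma\le e^D$,*

$$\Pr\{y_0\in\mathcal G,\ J_1(T,y_0)\ge\Gamma\}\le\frac{\sqrt n}{\sigma\Gamma}\exp\big(CD^{2/3}\Lambda^{5/3}\big).$$

**Proof.** (i) Since $\theta\le1$, we have $\theta(s)\le3D/(D+s)$ on $[0,T]$. The Cauchy–Schwarz inequality and integration by parts give

$$\Big(\int_0^Tg\Big)^2\le\int_0^T\frac{ds}{D+s}\cdot\frac12\int_0^T(D+s)(-\dot\theta)\,ds\le\frac\Lambda2(D+3D\Lambda)\le2D\Lambda^2.$$

(ii) We may assume $\Gamma>1$. The proof has three steps.

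*Step 1: classifying the trajectories.* Put $\ell=\lceil(D\Lambda)^{1/3}\rceil$, so that $\Lambda\le\ell\le D$. Put $N=\lceil2\Lambda D/\ell\rceil$, and define $h$ by $(1+h)^N=1+T/D$. Then $h\le2\Lambda/N\le\ell/D$. For $j\ge0$ let

$$s_j=D\big((1+h)^j-1\big),\qquad \tau_j=s_{j+1}-s_j=h(D+s_j),\qquad\theta_j=\theta(s_j).$$

Thus $s_N=T$. For a starting point in $\mathcal G$ and $j<N$, we have $\tau_j\theta_j\le3\ell$ and $\kappa,\tau_j\le e^\ell$. So Lemma 3.4 applies on $[s_j,s_{j+1}]$.

Define the *type* of the starting point to be $(m_0,\dots,m_{N-1})$, where

$$m_j=\lceil\tau_j(\theta_j-\theta_{j+\ell+1})\rceil.$$

For $j>\ell$ we have $\tau_j-\tau_{j-\ell-1}\le(\ell+1)h\tau_j$. Collecting the coefficients of each $\theta_j$, and discarding nonpositive terms, gives

$$\sum_{j<N}\tau_j(\theta_j-\theta_{j+\ell+1})\le3\ell(\ell+1)(1+hN)\le18\ell^2\Lambda.$$

Hence $\sum m_j\le m_*:=N+\lceil18\ell^2\Lambda\rceil$, and there are at most $2^{m_*+N}$ types.

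*Step 2: covering a random curve.* We use the Gaussian rotation of Maurey and Pisier [15]. Let $\tilde\xi$ be an independent copy of $\xi$, and put

$$X(\zeta)=\bar x+\sigma(\xi\cos\zeta+\tilde\xi\sin\zeta),\qquad y_\zeta=\frac{X(\zeta)}{\sqrt{X(\zeta)^TX(\zeta)}},\qquad Z=\|\xi\|+\|\tilde\xi\|.$$

Fix $\xi$, $\tilde\xi$, a type and a number $\varrho>0$. Let $S$ be the set of $\zeta\in[0,2\pi]$ such that $\varrho\le\|X(\zeta)\|<e\varrho$, the point $y_\zeta$ lies in $\mathcal G$ and has the given type, and

$$\|\partial_\zeta\Psi_T(y_\zeta)\|\ge\frac{\sigma\Gamma}{6\varrho\sqrt n}. \tag{3.10}$$

We estimate the Lebesgue measure $|S|$. If $S\neq\emptyset$, then $\varrho\le1+Z$.

Call $[\zeta_0-r,\zeta_0+r]$ a *$j$-interval* if $\zeta_0\in S$ and the map $\zeta\mapsto\Psi_{s_j}(y_\zeta)$ extends holomorphically to $|\zeta-\zeta_0|<2r$, staying there within $\varepsilon$ of its value at $\zeta_0$.

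Let $\zeta_0\in S$. On the disc of radius $\varrho/(8(\varrho+Z))$ about $\zeta_0$, we have $\|\partial_\zeta X\|\le2Z$, and so $\|X(\zeta)-X(\zeta_0)\|\le\varrho/4$. On this disc $y_\zeta$ is therefore holomorphic and of norm at most $2$. By the Schwarz lemma, $r=\varepsilon\varrho/(48(\varrho+Z))$ gives a $0$-interval. Hence $S$ has a cover by $0$-intervals with at most $C(1+Z)/(\varepsilon\varrho)$ members.

Given a $j$-interval with $j<N$, consider

$$\phi(\zeta)=\varepsilon^{-1}\big[\Psi_{s_{j+1}}(y_{\zeta_0+r\zeta})-\Psi_{s_{j+1}}(y_{\zeta_0})\big],\qquad|\zeta|<2.$$

By Lemma 3.4, $\phi$ is holomorphic and $\|\phi\|\le e^{7\ell}$. All points of $S$ have the same type, and $s_{j+\ell+1}\ge s_j+(\ell+1)\tau_j$. So Lemma 3.5 gives $\|\phi(\zeta)\|\le e^{150(m_j+1)}$ whenever $\zeta\in[-1,1]$ and $\zeta_0+r\zeta\in S$. By Lemma 3.6, the part of $S$ in this interval has a cover by $(j+1)$-intervals with at most $C\ell^3e^{150(m_j+1)}$ members.

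By Cauchy's estimate at the center and (3.10), an $N$-interval has length at most $6\varepsilon\varrho\sqrt n/(\sigma\Gamma)$. Multiplying these bounds, we obtain

$$|S|\le C(1+Z)\frac{\sqrt n}{\sigma\Gamma}\,(C\ell^3)^Ne^{150(m_*+N)}. \tag{3.11}$$

*Step 3: averaging.* For each real $\zeta$, the vectors $X(\zeta)$ and $\partial_\zeta X(\zeta)$ are independent, with the laws of $X$ and $\sigma\xi$. Moreover,

$$\partial_\zeta\Psi_T(y_\zeta)=\Psi_T'(y_\zeta)(I-y_\zeta y_\zeta^T)\,\partial_\zeta X(\zeta)/\|X(\zeta)\|.$$

If $J_1(T,y_\zeta)\ge\Gamma>1$, the matrix $\Psi_T'(y_\zeta)(I-y_\zeta y_\zeta^T)$ has norm at least $\Gamma$. A standard normal variable exceeds $1/2$ in modulus with probability greater than $1/2$. So if also $\|X(\zeta)\|<e\varrho$, then (3.10) holds with probability at least $1/2$, conditionally on $X(\zeta)$. Fubini's theorem now gives

$$\Pr\{y_0\in\mathcal G,\ J_1\ge\Gamma,\ \varrho\le\|X\|<e\varrho\}\le\frac1\pi\sum_{\text{types}}\mathbb E|S|.$$

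We have $\mathbb EZ\le2$ and

$$m_*+N\log(2\ell)\le C(\ell^2\Lambda+D\Lambda^2/\ell)\le CD^{2/3}\Lambda^{5/3}.$$

By (3.11) and the count of types, the last probability satisfies the bound asserted in (ii).

Sum over $\varrho=e^i$ for the integers $-\lceil D\rceil\le i<\lceil D\rceil$. The number of terms is absorbed into the exponential. For the remaining values of $\|X\|$, the density bound for one coordinate gives $\Pr\{\|X\|<e^{-D}\}\le\sqrt n\,e^{-D}/\sigma$, and Markov's inequality gives $\Pr\{\|X\|\ge e^D\}\le2e^{-D}$. Since $\Gamma\le e^D$, the proof is complete. □

#### 3.1.4. Convergence rates

**Theorem 3.8.** *There is an absolute constant $C_0$ with the following property. Let $x_0$ be given by (3.9), let $0<\delta<1$ and $0<\eta\le1$, and put*

$$K(t)=(1+\eta)\log\frac{\sqrt n}{\sigma\delta}+C_0\eta^{-2}\kappa^2\log^5(3+t).$$

*For every pencil (1.1), with probability at least $1-\delta$, the solutions of (3.3) and (3.2) satisfy*

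$$\gamma_1(\rho(y(s)))\le\frac{K(L\|B\|s)}s\qquad\text{for all }s>0, \tag{3.12}$$

$$0\le\rho(x(t))-\lambda_1\le\frac{\kappa\omega K(t)}{2t}\qquad\text{for all }t>0. \tag{3.13}$$

**Proof.** We use the normalization of Section 3.1.2. Fix an integer $T\ge1$, take $C_0\ge4$, and put

$$K=K(T),\qquad D=\kappa K,\qquad\Lambda=2\log(3+T).$$

We bound the probability of the event $E_T=\{T\gamma_1(\theta(T))>K\}$. Since $\gamma_1(\theta)\le1$, we may assume $T>K$. Then $D\le T^2$, so $D+T\le e^\Lambda$. Also $D\ge\max\{2,\kappa,\Lambda^2\}$.

On $E_T$, let $T_*$ be the smallest of the numbers $T2^{-j}$, $j\ge0$, for which $T_*\gamma_1(\theta(T_*))>K$. Necessarily $T_*>K$, so $T_*$ has at most $2\Lambda$ possible values. If $T_*2^{-i}\le s\le T_*2^{1-i}$ with $i\ge1$, then minimality gives

$$\theta(s)\le\kappa\gamma_1(\theta(T_*2^{-i}))\le2^iD/T_*\le2D/s.$$

So $y_0$ lies in the set $\mathcal G$ of Lemma 3.7 for the time $T_*$. Lemma 3.3 and Lemma 3.7(i) give

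$$J_1(T_*,y_0)\ge\exp(K-4\Lambda\sqrt D).$$

Apply Lemma 3.7(ii) to each possible value of $T_*$. The factors $2\Lambda$, $e^{4\Lambda\sqrt D}$ and $(3+T)^2=e^\Lambda$ can be absorbed into the exponential. For an absolute constant $C_1$ we obtain

$$\Pr(E_T)\le\frac{\sqrt n}{\sigma(3+T)^2}\exp\Big(-K+C_1K^{2/3}(\kappa^2\Lambda^5)^{1/3}\Big).$$

Now

$$C_1K^{2/3}(\kappa^2\Lambda^5)^{1/3}\le\tfrac12\eta K+4C_1^3\eta^{-2}\kappa^2\Lambda^5,$$

and $(1-\eta/2)(1+\eta)\ge1$. Hence $C_0\ge256C_1^3$ implies $\Pr(E_T)\le\delta/(3+T)^2$. With probability at least $1-\delta$, none of the events $E_T$ occurs.

For real $s>0$, monotonicity gives $s\gamma_1(\theta(s))\le\lfloor s\rfloor\gamma_1(\theta(\lfloor s\rfloor))+1$. Increasing $C_0$ by one and undoing the normalization proves (3.12).

Finally, $x_0\in\Omega$, so Lemma 3.1 gives $s(t)\ge s_*:=2t/(\omega\|B\|)$. Since $\omega\ge2L$, we have $L\|B\|s_*\le t$. Now (3.13) follows from $\rho(x(t))\le\rho(y(s_*))$, (1.2) and (3.12). □

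In particular, the limit belongs to $\lambda_1$ almost surely. In the commuting case, the rule of [7] says that $k$ components must vanish for the limit to stay above $\lambda_k$. The next theorem is a quantitative counterpart that holds for every pencil: a long stay above a level $\mu\in(\lambda_k,\lambda_{k+1})$ is governed by a sum of $k$ exponential rates.

**Theorem 3.9.** *Let $x_0$ be given by (3.9), and let $\lambda_k<\mu<\lambda_{k+1}$. Then*

$$\lim_{s\to\infty}\frac1s\log\Pr\{\rho(y(s))>\mu\}=-\gamma_k(\lambda_{k+1}).$$

*The number $\gamma_k(\lambda_{k+1})$ is the sum of the positive eigenvalues of $\lambda_{k+1}B-A$.*

**Proof.** The last assertion follows from Sylvester's law of inertia. We again normalize, and note that $2\int_0^Tg\le\sqrt{2T}$ by (3.5).

*Upper bound.* We use Kozlovski's theorem [9]. For a $C^\infty$ diffeomorphism $F$ of a compact Riemannian manifold, it states that the topological entropy equals

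$$\lim_{j\to\infty}\frac1j\log\int\|((F^j)')^\wedge\|\,d\mathrm{vol},$$

where $^\wedge$ denotes the induced map on the full exterior algebra.

Let $F$ be the restriction of $\Psi_1$ to the unit sphere. We have $\rho\circ F<\rho$ except at fixed points. So every invariant probability measure is carried by fixed points, and the entropy is zero by the variational principle. The law of $y_0$ has a bounded density on the sphere. It follows that $\mathbb EJ_k(T,y_0)\le e^{o(T)}$ for integers $T\to\infty$.

Fix $\mu_1\in(\mu,\lambda_{k+1})$. On the part of the sphere where $\mu\le\rho\le\mu_1$, $g$ has a positive lower bound. So there is an $s_0$, independent of $y_0$ and $T$, such that $\theta(T+s_0)>\mu$ implies $\theta(T)>\mu_1$. Lemma 3.3 and Markov's inequality give

$$\Pr\{\theta(T+s_0)>\mu\}\le\exp(-T\gamma_k(\mu_1)+o(T)).$$

Take $T=\lfloor s-s_0\rfloor$, let $s\to\infty$, and then let $\mu_1\uparrow\lambda_{k+1}$.

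*Lower bound.* Fix $\mu_2>\lambda_{k+1}$. Put $U=(u_1,\dots,u_k)$ and

$$\mathcal V=\{v\in\operatorname{span}(u_{k+1},\dots,u_n):1<\|v\|_B<2,\ \rho(v)<\mu_2\}.$$

This set is nonempty, bounded and open in that span. We have $\rho(U\alpha+v)<\mu_2$ for all $\alpha\in R^k$ and $v\in\mathcal V$. Choose $R_0$ so large that $\rho(U\alpha+v)\le\mu$ whenever $\|\alpha\|=R_0$ and $v\in\mathcal V$.

Let $\psi(z)=U^TBz/\|z\|_B$. Then $\rho(z)\ge\lambda_{k+1}-\|\psi(z)\|^2$. So $\rho(z)>\mu$ whenever $\psi(z)$ lies in the open ball $\mathcal O\subset R^k$ of radius $(\lambda_{k+1}-\mu)^{1/2}$ about $0$. For fixed $v\in\mathcal V$, consider

$$\phi_s(\alpha)=\psi(\Psi_s(U\alpha+v)),\qquad\|\alpha\|\le R_0.$$

Because $\rho$ is nonincreasing, the boundary values of $\phi_s$ avoid $\mathcal O$ for all $s\ge0$. The map $\phi_0(\alpha)=\alpha/(\|\alpha\|^2+\|v\|_B^2)^{1/2}$ has degree one over $\mathcal O$. By homotopy invariance, the image of every $\phi_s$ contains $\mathcal O$.

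By homogeneity and the upper bound in Lemma 3.3,

$$|\det\phi_s'|\le C_2\exp\big(s\gamma_k(\mu_2)+\sqrt{2s}\big),$$

where $C_2$ does not depend on $s$, $\alpha$ or $v$. The area formula then shows that $\phi_s^{-1}(\mathcal O)$ has measure at least $C_2^{-1}|\mathcal O|\exp(-s\gamma_k(\mu_2)-\sqrt{2s})$. Integrate over $v\in\mathcal V$. The density of $X$ has a positive lower bound on bounded sets, so

$$\Pr\{\theta(s)>\mu\}\ge\exp(-s\gamma_k(\mu_2)-o(s)).$$

Letting $\mu_2\downarrow\lambda_{k+1}$ completes the proof. □

Both theorems cover preconditioned inverse iteration in continuous time. For a positive definite $M$ and a preconditioner $QQ^T$, take $A=-Q^TQ$ and $B=Q^TMQ$, as in [2]. With $u=Qy$ and $\lambda(u)=u^TMu/u^Tu$, equation (3.3) becomes

$$\dot u=-\lambda(u)^{-1}QQ^T(Mu-\lambda(u)u).$$

Here $\kappa$ is the condition number of the preconditioned matrix $Q^TMQ$.

### 3.2. A continuous method for the interior eigenvalue problem

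We use the merit function (3.1) and the dynamical system (3.2) with the pencil (2.2).

**Theorem 3.10.** *For every $x_0\ne0$, $Qx(t)$ converges to an eigenvector of $M$. Now let $x_0$ be given by (3.9), and put $\mathcal E(t)=\kappa\omega K(t)/(2t)$. With probability at least $1-\delta$, the following hold for all $t>0$.*

(i) *If $\rho(x(t))\le-1/(b-a)$, then $M$ has an eigenvalue in $(a,b]$. If $\rho(x(t))-\mathcal E(t)>-1/(b-a)$, it has none.*

(ii) *If $M$ has eigenvalues in $(a,b]$ and $\mu_+$ is the smallest of them, then*

$$0\le\rho(x(t))+\frac1{\mu_+-a}\le\mathcal E(t),$$

*and the limit of $Qx(t)$ belongs to $\mu_+$.*

**Proof.** Combine Lemma 2.2 with Theorem 3.2 and (3.13). □

The interior method of [7] converges to an eigenvector of $(M-aI)(M-bI)$. That vector need not be an eigenvector of $M$ when two eigenvalues lie symmetrically about $(a+b)/2$. Theorem 3.10 has no such exception.

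## 4. Examples

**Example 1** (failure of the index rule). Let $n=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(0,1,2)$. Any nonsingular $U=(u_1,u_2,u_3)$ defines a pencil through (1.1). With $y=U\alpha$ and $G=(U^TU)^{-1}$, equation (3.3) reads

$$\dot\alpha=-G\,(\operatorname{diag}(0,1,2)-\rho I)\,\alpha.$$

At $\alpha=(0,1,1)^T$ we get $\dot\alpha_1=(G_{12}-G_{13})/2$. If $G_{12}\ne G_{13}$, the trajectory crosses the plane $u_1^TBy=0$. Its points share one limit, but have different values of $\min\{i:u_i^TBy\ne0\}$. So this index does not determine the limit as it does in Theorem 3.2.

**Example 2** (sharpness in the dimension). Let $A=\operatorname{diag}(0,1,\dots,1)$, $B=\operatorname{diag}(\kappa^{-1},1,\dots,1)$, $\bar x=0$ and $\sigma=1$. Fix $\kappa$, $c$, $\eta$ and $\delta$, and let $n\to\infty$. Here

$$\gamma_1(\theta)=\theta/\kappa,\qquad\dot y_1=\theta y_1/\kappa,\qquad 1-y_1^2\le\theta,\beta\le1.$$

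With probability tending to one, $|y_1(0)|\le n^{-1/2}\log n$. Then $|y_1|\le1/\log n$ up to the time $s_n=\kappa(\log\sqrt n-2\log\log n)$, and so

$$s_n\gamma_1(\theta(s_n))=(1-o(1))\log\sqrt n.$$

The second term of $K(s_n)$ is $o(\log n)$. Hence the factor $1+\eta$ in (3.12) cannot be replaced by a constant below one.

The same is true of (3.13). Put $\vartheta=(2c-1)/\omega<1$. With probability tending to one, $\|x_0\|\ge\vartheta$. Since $p/\tilde p\ge\vartheta$, (3.4) gives $r\ge\vartheta$, and hence $\vartheta^2\omega\le\nu\le\omega$. The time $t_n$ with $s(t_n)=s_n$ is therefore $O(\log n)$, and

$$t_n\,\rho(x(t_n))\ge(\vartheta^2-o(1))\,\frac{\kappa\omega}2\log\sqrt n.$$

Taking $c$ large makes $\vartheta$ arbitrarily close to one.

**Example 3** (sharpness in the failure probability). Take any pencil with $\lambda_1<\lambda_2$. Suppose that (3.12) held for all $\delta$ with a factor $\vartheta\in(0,1)$ in place of $1+\eta$. Choose $\mu\in(\lambda_1,\lambda_2)$ and $q$ such that $\gamma_1(\lambda_2)<q<\gamma_1(\mu)/\vartheta$. Taking $\delta=e^{-qs}$ would give $\Pr\{\rho(y(s))>\mu\}\le e^{-qs}$ for all large $s$. This contradicts Theorem 3.9. So the coefficient of $\log(1/\delta)$ in (3.12) is optimal for each such pencil.

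## 5. Conclusions

The convergence theorem of Golub and Liao has been extended to all pencils with $A$ symmetric and $B$ symmetric positive definite. One random perturbation of the starting point suffices for a gap-free convergence rate to the smallest eigenvalue, and the leading term of this rate is the same as for diagonal pencils. The probability of a long delay above a level between two eigenvalues has an exact exponent, given by the positive eigenvalues of $\lambda_{k+1}B-A$.

The results concern exact solutions of the dynamical system, and we make no claim about a particular ODE solver. We also do not claim that the term $\kappa^2\log^5(3+t)$ is optimal. Theorem 3.2 shows that no such term is needed in (3.13) when $A$ and $B$ commute, and we leave open whether it can be removed in general.
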